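# Sharp Limits for Learning Harmonic Oscillator Space-Time Kernels from Noisy Samples in a Bounded Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid spectral kernels describe a spatiotemporal Gaussian process by attaching a stochastic oscillator to every spatial Fourier mode. We determine how accurately the oscillator can be learned from one realization, sampled $n$ times with Gaussian noise in a fixed space-time box. We treat zero-mean, non-separable models of any known order $P$ in any spatial dimension $d$. The spatial spectrum is $e^{-\epsilon|k|^\alpha}$ and the dispersion function is $1+b|k|^\beta$, with known exponents. For space-filling designs and compact parameter sets, the maximum likelihood estimator of all hyperparameters is consistent and asymptotically normal. The forcing amplitude, spatial scale and interaction strength are learned at rate $n^{-1/(4P)}$. The oscillator coefficients are learned as if one oscillator had been observed without noise for a time $T_n$, which grows only polylogarithmically. No estimator improves the resulting local minimax constant, even with adaptive sampling. For $\beta=\alpha$ we evaluate $T_n$. Its leading constant is set by the volume of the spatial domain if $\alpha<1$ and does not depend on that domain if $\alpha>1$. If $\alpha=1$ it is set by a Monge–Ampère capacity, for all but countably many $\epsilon$. For the harmonic oscillator kernel with quadratic dispersion, the optimal error in frequency and damping time has order $(\log\log n/\log n)^{(d+1)/2}$.

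## I. INTRODUCTION

A spatiotemporal Gaussian process is only as useful as its fitted covariance kernel. Kernels that couple space and time are commonly built by the methods of Cressie and Huang [2] or Gneiting [3]. Hristopulos [1] proposed the *hybrid spectral method*, in which each spatial Fourier mode obeys a linear stochastic differential equation in time. Applied to the linear damped harmonic oscillator (LDHO), it yields closed-form kernels whose hyperparameters include a natural frequency, a damping time and an interaction strength. This physical interpretation is valuable to the extent that data determine the hyperparameters. Their consistent estimation is listed as an open problem in [1].

The problem is delicate when a bounded window is sampled more and more densely [4]. The drift of a single Ornstein–Uhlenbeck process cannot be recovered from a bounded record [5], and neither can the Matérn range in low dimensions [6]. Measurement noise slows the estimation of what remains [7]. Castruccio [8] recently unified these results for spectra that decay like one power in all directions. Fixed-domain results for space-time kernels, such as [9], also concern power-law spectra. The kernels of [1] lie outside these theories, because they are infinitely smooth in space and only finitely smooth in time.

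The closest earlier result is due to Qaqish, Banerjee and Li [10]. For the square exponential kernel with noise, they prove asymptotic normality of maximum likelihood and find the logarithmic minimax rates, up to constants, for non-adaptive designs. Their model has no dynamics. In the statistics of stochastic partial differential equations, it has long been known that many fast modes can substitute for a long record [11]. Minimax rates under measurement noise are studied in [12]. In our setting, the smooth forcing and the bounded window prevent the Fourier modes from being observed separately, and treating them as separate can give the wrong rate.

We solve the estimation problem for a family that contains all the non-separable kernels derived in [1]. We assume a zero mean, Gaussian noise of positive unknown variance, and known order and exponents.

1. For space-filling designs and compact parameter sets, maximum likelihood is jointly asymptotically normal, with three distinct rates. For the oscillator coefficients, the data are worth one noise-free record of length $T_n$ (Theorem 1).
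2. No sequential choice of sampling points in the window improves the local minimax risk for these coefficients, even by a constant factor (Theorem 2).
3. The time $T_n$ has three regimes. We find its order in general, and its leading constant when the two exponents coincide, apart from countably many spatial scales in the critical regime (Theorem 3).

Several ingredients are borrowed. The three regimes of eigenvalue decay were found in one dimension by Widom [13]. In higher dimensions we use Landau's theorem [14] and the solution of Kolmogorov's width problem by Zakharyuta and Nivoche, in the form given in [15]. Taylor coefficients and Gaussian affinities are used in [10] for purposes similar to ours. We differentiate Gram determinant asymptotics by convexity, as in [16], and Lemma 4 is a sampling inequality of the type in [17].

Section II defines the model. Section III states the estimation theorems, and Section IV evaluates $T_n$. Section V specializes to the kernels of [1], and Section VI concludes. The longer proofs occupy the Appendices.

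## II. METHODS AND PROCEDURES

### A. Notation and Definitions

We write $|D|$ for the volume of a set and $\varpi_d$ for the volume of the unit ball of $\mathbb R^d$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The norm of $L^2(D)$ is $\|\cdot\|_D$. A function also denotes the operator of multiplication by it. We put $\hat\phi(k)=\int\phi(s)e^{ik\cdot s}ds$, and likewise in time and space-time.

The letters $c,C$ denote positive constants independent of $n$, and $\Lambda$ denotes a quantity bounded by a power of $\log n$. All three may change between occurrences. We write $\asymp$ for equality up to constant factors and $\sim$ for a ratio tending to one.

### B. Hybrid spectral kernels

Fix integers $d,P\ge1$ and exponents $\alpha,\beta>0$.

**Definition 1 (Kernel family).** Let $L_a(X)=X^P+\sum_{j<P}a_jX^j$ be a real polynomial whose roots have negative real parts, and let $\eta=(q,\epsilon,b)\in(0,\infty)^3$. The field $z(s,t)$ is centered, stationary and Gaussian, with covariance $(2\pi)^{-d-1}\int e^{i(k\cdot r+\omega\tau)}f\,dk\,d\omega$, where

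$$
f(k,\omega)=\frac{q\,S(k)}{B(k)\,|L_a(i\omega/B(k))|^2},\qquad S(k)=e^{-\epsilon|k|^\alpha},\qquad B(k)=1+b|k|^\beta. \tag{1}
$$

Thus mode $k$ is an oscillator with characteristic polynomial $L_a$, run at speed $B(k)$. The LDHO spectral densities of [1] correspond to $P=2$ and the Ornstein–Uhlenbeck ones to $P=1$, with $\alpha=\beta\in\{1,2\}$. We will use the facts that $\int f\,d\omega$ is a constant multiple of $S$ and that

$$
f\asymp S\,B^{2P-1}(B^2+\omega^2)^{-P}. \tag{2}
$$

Let $\mathcal R$ be the space of real, even, rational functions that have no real poles and vanish at infinity. It contains the scores $h_j(u)=-\partial_{a_j}\log|L_a(iu)|^2$. The Fisher information per unit time of a single oscillator is

$$
\mathcal J_{jl}(a)=\frac1{4\pi}\int h_jh_l\,du=\frac1{2\pi}\,\mathrm{Re}\int\frac{(iu)^j(-iu)^l}{|L_a(iu)|^2}\,du . \tag{3}
$$

The second equality holds because $\int(iu)^{j+l}L_a(iu)^{-2}du=0$ by Cauchy's theorem. It shows that $\mathcal J$ is positive definite.

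### C. Observations

Let $D\subset\mathbb R^d$ be a compact box with nonempty interior, centered at the origin, and let $W=D\times[0,T]$. At points $x_i=(s_i,t_i)\in W$, which may depend on $n$, we observe

$$
y_i=z(x_i)+\sqrt v\,\zeta_i,\qquad i=1,\dots,n .
$$

The $\zeta_i$ are independent standard normal variables, independent of $z$, and $v>0$. The unknown is $\theta=(a,\eta,v)$. It ranges over a compact set $\Theta$ of admissible values, and the true value $\theta^\circ$ is interior to $\Theta$.

**Definition 2 (Regular designs).** A sequence of deterministic designs is *regular* if there are $c,\gamma>0$ such that, for large $n$, the window splits into a grid of $M_n$ congruent boxes with the following properties. The spatial sides are at most $n^{-\gamma}$, the temporal side is at most $n^{-\gamma-1/(2P)}$, and every box contains at least $cn/M_n$ points.

Independent points drawn from a density bounded below on $W$ are almost surely regular, by the Chernoff bound. Equispaced grids with about $n^\delta$ sites and $n^{1-\delta}$ times are regular if $0<\delta<1-1/(2P)$.

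### D. Equivalent observation time

Let $H_S=L^2(S\,dk/(2\pi)^d)$, with norm $\|\cdot\|_S$. The quadratic form $\|\hat\phi\|_S^2$ defines, up to a constant, the spatial covariance operator on $L^2(D)$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be its eigenvalues and $\phi_j$ its real orthonormal eigenfunctions. Put

$$
V_\ell=\mathrm{span}\{\hat\phi_j:\lambda_j\ge e^{-\ell}\},\qquad N(\ell)=\dim V_\ell,
$$

and let $\Pi_\ell$ be the orthogonal projection of $H_S$ onto $V_\ell$.

**Definition 3 (Equivalent time).**

$$
T_n=T\,\mathrm{tr}(\Pi_{\log n}B)=T\sum_{\lambda_j\ge1/n}\frac{\int|\hat\phi_j|^2\,B\,S\,dk}{\int|\hat\phi_j|^2\,S\,dk}. \tag{4}
$$

Each spatial eigenfunction above the noise level contributes $T$ times its mean speed. The time $T_n$ does not depend on $a$, $q$ or $v$.

## III. ESTIMATION OF HYBRID SPECTRAL KERNEL HYPERPARAMETERS

### A. Fisher information

For a real, even, integrable function $F(k,\omega)$, define the $n\times n$ matrices

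$$
K[F]_{jl}=(2\pi)^{-d-1}\int e^{i(k,\omega)\cdot(x_j-x_l)}F\,dk\,d\omega,\qquad R[F]=\Sigma^{-1/2}K[F]\,\Sigma^{-1/2}.
$$

Here $\Sigma_\theta=K[f_\theta]+v\,\mathrm{Id}$ is the covariance of the data, and symbols without the subscript $\theta$ refer to $\theta^\circ$. The Fisher information matrix $I_n$ has entries $\frac12\mathrm{tr}(\Sigma^{-1}\partial_j\Sigma\,\Sigma^{-1}\partial_l\Sigma)$. Since $\partial_{a_j}f=h_j(\omega/B)f$, the next result determines its oscillator block.

**Proposition 1 (Single-oscillator law).** Let $h\in\mathcal R$ and $g=h(\omega/B(k))$. For every sequence of deterministic designs,

$$
\|R[gf]\|_1\le CT_n,\qquad \limsup_{n\to\infty}\frac{\|R[gf]\|_2^2}{T_n}\le\frac1{2\pi}\int h^2du .
$$

For regular designs, the last ratio converges to this upper bound.

*Proof:* See Appendix C. ∎

### B. Maximum likelihood

Assign the scale $r_j=T_n$ to each coordinate of $a$, the scale $r_j=n^{1/(2P)}$ to each coordinate of $\eta$, and $r_j=n$ to $v$. Put $\mathsf R=\mathrm{diag}(r_j)$ and $\bar I_n=\mathsf R^{-1/2}I_n\mathsf R^{-1/2}$.

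**Theorem 1 (Joint asymptotic normality).** Suppose that the designs are regular, and let $\hat\theta$ be a measurable maximizer of the likelihood over $\Theta$.

(i) The $a$-block of $\bar I_n$ tends to $\mathcal J(a^\circ)$. The eigenvalues of the $\eta$-block eventually lie in $[c,C]$. The $v$-entry tends to $1/(2(v^\circ)^2)$, and the entries between different blocks tend to zero.

(ii) In distribution and with convergence of second moments,

$$
\bar I_n^{1/2}\mathsf R^{1/2}(\hat\theta-\theta^\circ)\Rightarrow\mathcal N(0,\mathrm{Id}),\qquad \sqrt{T_n}\,(\hat a-a^\circ)\Rightarrow\mathcal N\big(0,\mathcal J(a^\circ)^{-1}\big).
$$

The same limits hold if the true oscillator coefficients form a sequence $a_n\to a^\circ$ and the estimator is centered at that sequence.

*Proof:* See Appendix D. ∎

### C. Adaptive sampling

A *sequential scheme* chooses each $x_i\in W$ as a possibly randomized function of the earlier observations. After $n$ observations it returns an estimate $\tilde a$.

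**Theorem 2 (Exact local minimax risk).** Fix $\eta^\circ$ and $v^\circ$, and allow the scheme to know them. For every $\mathbf c\in\mathbb R^P$,

$$
\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\text{schemes}}\ \sup_{|a-a^\circ|\le\delta}T_n\,\mathbb E_a\big[\mathbf c^\top(\tilde a-a)\big]^2=\mathbf c^\top\mathcal J(a^\circ)^{-1}\mathbf c . \tag{5}
$$

The same holds with $\limsup$. Maximum likelihood on any regular design attains this value without knowing $\eta^\circ$ or $v^\circ$.

*Proof:* See Appendix E. ∎

## IV. EQUIVALENT TIME IN THE THREE SPECTRAL REGIMES

For a domain $\Omega\subset\mathbb C^d$ containing $D$, the relative Monge–Ampère capacity is

$$
\mathrm{Cap}(D,\Omega)=\sup\Big\{\int_D(dd^cu)^d:\ u\text{ plurisubharmonic on }\Omega,\ -1<u<0\Big\},
$$

where $dd^c=2i\partial\bar\partial$. Define

$$
\Omega_{M,\epsilon}=\{s+iy:\ |s|^2/M^2+4|y|^2/\epsilon^2<1\},\qquad \mathcal C(\epsilon)=\lim_{M\to\infty}\mathrm{Cap}(D,\Omega_{M,\epsilon}).
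$$

The limit is monotone, and the ellipsoids exhaust the tube $|y|<\epsilon/2$.

**Theorem 3 (Growth of the equivalent time).** For every $\beta>0$,

$$
T_n\asymp(\log n)^{(d+\beta)/\alpha}\quad(\alpha\le1),\qquad T_n\asymp\Big(\frac{\log n}{\log\log n}\Big)^{d+\beta/\alpha}\quad(\alpha>1).
$$

If $\beta=\alpha$, then

$$
\frac{T_n}{Tb}\sim
\begin{cases}
\dfrac{d}{d+\alpha}\,\dfrac{|D|\,\varpi_d}{(2\pi)^d}\Big(\dfrac{\log n}{\epsilon}\Big)^{1+d/\alpha}, & \alpha<1,\\[3mm]
\dfrac{|\mathcal C'(\epsilon)|}{(4\pi)^d\,(d+1)!}\,(\log n)^{d+1}, & \alpha=1,\\[3mm]
\dfrac{2d}{\alpha\epsilon\,(d+1)!}\Big(\dfrac{\alpha}{2(\alpha-1)}\,\dfrac{\log n}{\log\log n}\Big)^{d+1}, & \alpha>1.
\end{cases} \tag{6}
$$

The middle formula holds wherever $\mathcal C$ is differentiable, which excludes at most countably many $\epsilon$.

*Proof:* See Appendix A. ∎

**Remark 1 (Failure of the Whittle approximation).** Treating the Fourier coefficients on $D$ as independent, and keeping those with $S(k)\ge1/n$, gives the first line of (6) for every $\alpha$. For $\alpha>1$ this underestimates the order of the information.

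## V. APPLICATION TO THE HARMONIC OSCILLATOR

In the LDHO model, $a=(\omega_0^2,1/\tau_c)$, where $\omega_0$ is the natural frequency and $\tau_c$ is the damping time. The amplitude used in [1] is $c_0=q/(2a_0a_1)$. The oscillator is underdamped when $Q=\omega_0\tau_c>1/2$.

**Corollary 1 (LDHO kernels).** Under the assumptions of Theorem 1, and in all three damping regimes,

$$
\sqrt{T_n}\,(\hat\omega_0-\omega_0,\ \hat\tau_c-\tau_c)\Rightarrow\mathcal N\Big(0,\ \mathrm{diag}\Big(\frac1{2\tau_c},\,2\tau_c^3\Big)\Big).
$$

On the same scale, $\hat Q$ and $\log\hat c_0$ have limiting variances $\tau_c(1+4Q^2)/2$ and $2\tau_c(1+Q^{-2})$. The errors of $\hat\epsilon$ and $\hat b$ have exact order $n^{-1/8}$. For $\alpha=\beta=2$,

$$
T_n\sim\frac{Tb}{\epsilon}\,\frac{d}{(d+1)!}\Big(\frac{\log n}{\log\log n}\Big)^{d+1}. \tag{7}
$$

*Proof:* Formula (3) gives $\mathcal J=\mathrm{diag}\big(1/(2a_0a_1),\,1/(2a_1)\big)$. Apply Theorems 1 and 3 and the delta method. ∎

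*a) Cost of accuracy:* By (7), halving the asymptotic error in $\omega_0$ within the same window requires raising $n$ to the power $4^{1/(d+1)}$. Quadrupling the duration $T$ has the same effect. Enlarging $D$ has no effect at leading order.

*b) Linear dispersion on an interval:* Let $\alpha=\beta=d=1$ and $x=\tanh(\pi|D|/(2\epsilon))$. The map $s\mapsto\tanh(\pi s/(2\epsilon))$, followed by a disk automorphism, sends the strip to the unit disk and $D$ to $[0,x]$. The capacity of the Grötzsch ring gives $\mathcal C=4\mathbf K(x)/\mathbf K(\sqrt{1-x^2})$, where $\mathbf K$ is the complete elliptic integral as a function of its modulus. Hence, for every $\epsilon$,

$$
T_n\sim\frac{\pi\,Tb\,|D|}{8\,\epsilon^2\,x\,\mathbf K(\sqrt{1-x^2})^2}\,(\log n)^2 .
$$

*c) Ornstein–Uhlenbeck kernels:* For $P=1$, Theorem 1 gives $\sqrt{T_n}(\hat a_0-a_0)\Rightarrow\mathcal N(0,2a_0)$. The parameters $q,\epsilon,b$ are learned at rate $n^{-1/4}$.

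## VI. CONCLUSIONS

Under the assumptions of Theorem 1, all hyperparameters of the kernels (1) can be recovered from one noisy realization. The window may be much shorter than the natural period. The interaction strength and spatial scale are recovered at a polynomial rate. The frequency and damping time are recovered only at a logarithmic rate, which adaptive sampling cannot improve.

The results are first-order, and (6) may be a poor approximation to (4) at moderate $n$. For $\eta$ we obtain the order of the information but no explicit constant. Unknown exponents, noise-free data, and different dispersion laws for frequency and damping remain to be studied.

## APPENDIX A: RESOLVED SPATIAL MODES AND PROOF OF THEOREM 3

Let $\ell\to\infty$ and $N=N(\ell)$. Define

$$
\rho=\kappa=\ell^{1/\alpha}\quad(\alpha\le1),\qquad \rho=\frac{\alpha}{2(\alpha-1)}\frac{\ell}{\log\ell},\ \ \kappa=\rho^{1/\alpha}\quad(\alpha>1).
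$$

Put $\xi=k/\kappa$ and $e_s(k)=e^{ik\cdot s}$. By definition,

$$
\text{every }u\in V_\ell\text{ equals some }\hat\phi\text{ with }\|\phi\|_D\le e^{\ell/2}\|u\|_S. \tag{8}
$$

Let $\mathcal B$ be the set of functions $F(s)=\langle u,e_s\rangle_S$ with $\|u\|_S\le1$. Equivalently, $\mathcal B$ is defined by $(2\pi)^{-d}\int|\hat F|^2/S\le1$. Derivatives of each order are uniformly bounded on $\mathcal B$. If $u\perp V_\ell$, then $\|F\|_D\le e^{-\ell/2}$. The Gagliardo–Nirenberg inequality gives $\|F\|_{C^1(D)}\le C_\delta\|F\|_D^{1-\delta}$ for every $\delta\in(0,1)$. By duality,

$$
\sup_{s\in D}\Big(\|(1-\Pi_\ell)e_s\|_S+\max_j\|(1-\Pi_\ell)k_je_s\|_S\Big)\le e^{-\ell/2+o(\ell)}. \tag{9}
$$

**Lemma 1 (Number and size of the resolved modes).** We have $N\sim A\rho^d$, where

$$
A=\frac{|D|\varpi_d}{(2\pi)^d\epsilon^{d/\alpha}}\ \ (\alpha<1),\qquad A=\frac{\mathcal C(\epsilon)}{(4\pi)^d\,d!}>0\ \ (\alpha=1),\qquad A=\frac1{d!}\ \ (\alpha>1).
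$$

Every unit vector $u\in V_\ell$ satisfies

$$
|u(\kappa\xi)|\le e^{C\rho}\quad(\xi\in\mathbb C^d,\ |\xi|\le1),\qquad |u(k)|^2S(k)\le e^{C\kappa^\alpha-\epsilon|k|^\alpha/2}\quad(k\in\mathbb R^d). \tag{10}
$$

*Proof:* *1) The case $\alpha>1$.* Here $e^{C\rho}=e^{o(\ell)}$ and $(\rho/\kappa)^\rho=e^{\ell/2+o(\ell)}$. Let $\rho/2\le p\le2\rho$. By Legendre expansion, the coefficients of a polynomial of degree at most $p$ have absolute sum at most $e^{C\rho}$ times its $L^2$ norm on a fixed box. Since $S(\kappa\xi)\ge e^{-C\rho}$ on the unit cube, such a polynomial $u=\sum u_\mu k^\mu$ satisfies

$$
\sum_\mu|u_\mu|\,\kappa^{|\mu|}\le e^{C\rho}\|u\|_S. \tag{11}
$$

Let $\mathrm{rem}_p$ be the remainder after the degree-$p$ Taylor polynomial of $\hat\phi$. For $|\mathrm{Im}\,\xi|\le1$, Stirling's formula gives

$$
|\mathrm{rem}_p(\kappa\xi)|\le e^{C\rho}(\kappa/\rho)^p|\xi|^{p+1}\|\phi\|_D,\qquad \|\mathrm{rem}_p\|_S\le e^{C\rho}(\kappa/\rho)^p\|\phi\|_D. \tag{12}
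$$

Fix a small $\delta>0$ and let $p=\lceil(1+\delta)\rho\rceil$. Let $\mathsf P_p$ be the projection onto polynomials of degree at most $p$. By (8) and (12),

$$
\|(1-\mathsf P_p)\Pi_\ell\|\to0. \tag{13}
$$

Thus $N\le\binom{p+d}{d}$ eventually. Also, (11) and (12) give $|u(\kappa\xi)|\le e^{C\rho}(1+|\xi|)^{p+1}$ for unit $u\in V_\ell$ and $|\mathrm{Im}\,\xi|\le1$. This implies (10).

Next let $p=\lfloor(1-\delta)\rho\rfloor$, and let $u$ be a polynomial of degree at most $p$. Let $\phi$ be the polynomial of degree at most $2p$ on $D$ with $\int_D\phi(s)(is)^\mu ds=\mu!\,u_\mu$ for $|\mu|\le2p$. The coefficient bound and (11) give

$$
\|\phi\|_D\le e^{C\rho}\max_\mu\mu!\,|u_\mu|\le e^{C\rho}(\rho/\kappa)^p\|u\|_S=e^{(1-\delta)\ell/2+o(\ell)}\|u\|_S .
$$

By (12) in degree $2p$, we have $\|\hat\phi-u\|_S=o(\|u\|_S)$. The min–max principle now gives $N\ge\binom{p+d}d$. Let $\delta\downarrow0$.

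*2) Bounds common to $\alpha\le1$.* By (8), $|u(k)|\le Ce^{\ell/2+C|\mathrm{Im}\,k|}$, which proves (10).

Landau's theorem [14] states that the form $(2\pi)^{-d}\int_{|k|\le k_1}|\hat\phi|^2$ on $L^2(D)$ has $(1+o(1))|D|\varpi_dk_1^d/(2\pi)^d$ eigenvalues above $1/2$ as $k_1\to\infty$. Put $k_0=(\ell/\epsilon)^{1/\alpha}$ and $k_1=(1-\delta)k_0$. For large $\ell$ we have $S\ge2e^{-\ell}$ on this band. Letting $\delta\downarrow0$ gives

$$
N\ge(1-o(1))\,|D|\,\varpi_d\,k_0^d/(2\pi)^d. \tag{14}
$$

In the other direction, $N$ is at most the dimension of any space that approximates $\mathcal B$ in $L^2(D)$ with error $o(e^{-\ell/2})$.

*3) The case $\alpha<1$.* Removing the frequencies above $(1+\delta)k_0$ from $F\in\mathcal B$ causes an error $o(e^{-\ell/2})$. It leaves a function of $L^2(\mathbb R^d)$ norm at most one. Multiply this function by a Gevrey cutoff $\chi$ that equals one on $D$, is supported in $(1+\delta)D$, and satisfies $|\hat\chi(k)|\le Ce^{-|k|^{\alpha'}}$, where $\alpha<\alpha'<1$.

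Truncate the Fourier series of the product on $(1+\delta)D$ at wavenumber $(1+2\delta)k_0$. The error is at most $C\exp(-ck_0^{\alpha'})=o(e^{-\ell/2})$. Counting the retained terms and letting $\delta\downarrow0$ gives the reverse of (14).

*4) The case $\alpha=1$.* We use [15, Theorem 1.1]. If $\Omega$ is strictly hyperconvex and $D\subset\Omega$ is compact and non-pluripolar, then the Kolmogorov widths $d_j$ in $C(D)$ of the unit ball of $H^\infty(\Omega)$ satisfy

$$
-\log d_j\sim2\pi\big(d!\,j/\mathrm{Cap}(D,\Omega)\big)^{1/d}. \tag{15}
$$

The hypotheses hold for our real box and the ellipsoids $\Omega_{M,\epsilon}$. The functions in $\mathcal B$ are uniformly bounded and holomorphic on every tube $|y|<\epsilon'/2$ with $\epsilon'<\epsilon$. Hence $\limsup N/\ell^d\le A(\epsilon')$.

Now let $\epsilon''>\epsilon$, and let $M$ be large. Choose $M'$ so that $\Omega=\Omega_{M',\epsilon''}$ contains $\{|s|\le3M,\ |y|\le\epsilon/2\}$. For $F$ in the unit ball of $H^\infty(\Omega)$, put

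$$
G(s)=\chi(s)F(s)e^{-\ell\,s\cdot s/(2M^2)},
$$

where $\chi$ is smooth, equals one on $|s|\le2M$, and vanishes for $|s|\ge3M$.

In the Fourier integral of $(1-\Delta)^dG$, move each line parallel to $k$ to $s+\frac{i\epsilon}2\chi_1(s)k/|k|$. Here $0\le\chi_1\le1$ equals one on $|s|\le M$ and is supported in $|s|<2M$. Estimating the regions $|s|\le M$ and $|s|>M$ separately gives, for large $\ell$,

$$
|\hat G(k)|\le e^{C\ell/M^2}(1+|k|^2)^{-d}\big(e^{-\epsilon|k|/2}+e^{-\ell/2}\big),
$$

with $C$ independent of $M$. The part of $G$ with $\epsilon|k|\le\ell$ therefore lies in $e^{C\ell/M^2}\mathcal B$. The rest is uniformly at most $e^{C\ell/M^2-\ell/2}$.

By (9), a space of dimension $N$ approximates $\mathcal B$ in $C(D)$ within $e^{-\ell/2+o(\ell)}$. After dividing by the Gaussian factor, we obtain a space of dimension $N$ that approximates every $F$ within $e^{-(1-C/M^2)\ell/2}$. Apply (15), use $\mathrm{Cap}(D,\Omega)\ge\mathcal C(\epsilon'')$, and let $M\to\infty$. This gives $\liminf N/\ell^d\ge A(\epsilon'')$.

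Thus $N\sim A\ell^d$ at every continuity point of the monotone function $A$, and $A>0$ by (14).

*5) Convexity.* Let $\alpha\le1$. The function $\Gamma_j(\epsilon)=\sum_{i\le j}\log\lambda_i(\epsilon)$ is the maximum of $\log\det(\langle\hat\psi_i,\hat\psi_l\rangle_S)$ over orthonormal systems $\psi_1,\dots,\psi_j$ in $L^2(D)$. By Andréief's identity, each determinant is a constant multiple of

$$
\int|\det(\hat\psi_i(k_l))|^2\,e^{-\epsilon\sum_l|k_l|^\alpha}\,dk_1\cdots dk_j .
$$

It is therefore log-convex in $\epsilon$, and $\Gamma_j$ is convex. Wherever the counting formula holds, $-\log\lambda_j\sim(j/A)^{\alpha/d}$, so

$$
j^{-1-\alpha/d}\,\Gamma_j(\epsilon)\to-\frac d{d+\alpha}\,A(\epsilon)^{-\alpha/d}. \tag{16}
$$

For $\alpha=1$, the monotone function $A^{-1/d}$ is thus concave on a dense set. It has no jumps, so the counting formula and the concavity hold for all $\epsilon$. ∎

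**Lemma 2 (Distribution of resolved wavenumbers).** Every sequence $\ell\to\infty$ has a subsequence along which

$$
N^{-1}\mathrm{tr}\big(\Pi_\ell\,\psi(\xi)\big)\to\int\psi\,d\nu
$$

for all continuous $\psi$ of polynomial growth. Here $\nu$ is a compactly supported probability measure with $\nu\{0\}=0$. For real, bounded, continuous $\psi$,

$$
\|(1-\Pi_\ell)\,\psi(\xi)\,\Pi_\ell\|_2^2=o(N). \tag{17}
$$

*Proof:* By (10), there is $M$ such that, for each $j$ and large $\ell$,

$$
\int_{|\xi|>M}|\xi|^j|u|^2S\,dk\le e^{-\kappa^\alpha}\|u\|_S^2\qquad(u\in V_\ell). \tag{18}
$$

This gives the subsequential convergence and the compact support.

Suppose that $\nu\{0\}=2\delta>0$, and fix $r\in(0,1)$. For large $\ell$, the compression of $\mathbf 1_{|\xi|<r}$ to $V_\ell$ has at least $\delta N$ eigenvalues not smaller than $\delta/2$. Since $N\asymp\rho^d$, the span of their eigenvectors contains a unit vector $u$ that vanishes at zero to order $c\rho$, with $c$ independent of $r$. By (10) and the Schwarz lemma, $|u(\kappa\xi)|\le e^{C\rho}r^{c\rho}$ on $|\xi|<r$. For small $r$, the mass of $u$ on this ball tends to zero, which is a contradiction.

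For (17), let $\ell'=(1+\delta)\ell$. By (8) and (9), $\|(1-\Pi_{\ell'})k_j\Pi_\ell\|\le1$ eventually. By (18), $\|\xi_j\Pi_\ell\|\le C$. Hence

$$
\|(1-\Pi_\ell)\xi_j\Pi_\ell\|_2^2\le C\big(N(\ell')-N\big)+N/\kappa^2 .
$$

Lemma 1 and $\delta\downarrow0$ prove (17) for $\psi=\xi_j$. In general, the left side of (17) equals $\frac12\iint|\psi(\xi)-\psi(\xi')|^2|\Pi_\ell(k,k')|^2$, where the projection kernel is integrated against the measure of $H_S$. This proves (17) for Lipschitz $\psi$. Uniform approximation on $|\xi|\le M$ and (18) complete the proof. ∎

*Proof of Theorem 3:* Put $\ell=\log n$. Along each subsequence in Lemma 2,

$$
T_n\sim TN\kappa^\beta\,b\int|\xi|^\beta d\nu, \tag{19}
$$

and the integral is positive. Hence $T_n\asymp\rho^d\kappa^\beta$, which gives the stated orders. If $\beta=\alpha$, then $T_n\sim Tb\,\mathrm{tr}(\Pi_\ell|k|^\alpha)$.

For $\alpha\le1$, differentiate the Gram determinant at the maximizing system $\phi_1,\dots,\phi_N$. This shows that $-\mathrm{tr}(\Pi_\ell|k|^\alpha)$ is a subgradient of $\Gamma_N$. Subgradients of convergent convex functions converge wherever the limit is differentiable. So (16) yields

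$$
\mathrm{tr}(\Pi_\ell|k|^\alpha)\sim-\frac\alpha{d+\alpha}\,A'(\epsilon)\,\ell^{1+d/\alpha}.
$$

This proves the first two lines of (6). The concave function $\mathcal C^{-1/d}$ is differentiable outside a countable set.

For $\alpha>1$, the Gram determinant of the monomials of degree at most $p$ is a power of $\epsilon$ times a constant, by scaling. Its logarithmic derivative gives

$$
\mathrm{tr}(\mathsf P_p|k|^\alpha)=\frac1{\alpha\epsilon}\sum_{|\mu|\le p}(2|\mu|+d)\sim\frac{2d\,p^{d+1}}{\alpha\epsilon\,(d+1)!}.
$$

For $p=\lceil(1+\delta)\rho\rceil$, Lemma 1 and (13) give $\|\mathsf P_p-\Pi_\ell\|_2^2\le C\delta N$ eventually. By (11), these polynomials also satisfy (18), with $M$ independent of $\delta$. The traces of $|k|^\alpha$ against the two projections thus differ by at most $C\sqrt\delta\,N\kappa^\alpha$. Letting $\delta\downarrow0$ proves the last line of (6). ∎

## APPENDIX B: SAMPLING ESTIMATES

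Fix an integer $m>Pd$. For regular designs, require also that $m>(1+\gamma)d/(2\gamma)$. Put

$$
\bar f=(1+|k|^2)^{-m}(1+\omega^2)^{-P}.
$$

On compact parameter sets, $f_\theta$ and its first three parameter derivatives are bounded by $C\bar f$. Let $\mathcal S=H^m(\mathbb R^d)\otimes H^P(\mathbb R)$, with squared norm $\int|\hat F|^2/\bar f$. For $\mathbf c\in\mathbb C^n$, put $E\mathbf c=\sum_jc_je^{i(k\cdot s_j+\omega t_j)}$.

**Lemma 3 (Effective dimension).** For every design and every $\lambda>0$, the matrix $K[\bar f]$ has at most $C(n/\lambda)^{1/(2P)}$ eigenvalues above $\lambda$.

*Proof:* Up to a constant, $\mathbf c^*K[\bar f]\mathbf c$ is the supremum of $|\sum c_jF(x_j)|^2$ over the unit ball of $\mathcal S$. Multiply $F$ by a cutoff equal to one on $W$, and expand it in a Fourier series on a larger box. This gives

$$
\mathbf c^*K[\bar f]\mathbf c\le C\sum\bar f(k,\omega)\,|E\mathbf c(k,\omega)|^2,
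$$

with the sum taken over a fixed lattice. Each term is a rank-one form of trace $n\bar f$. Bound the terms with $n\bar f>\lambda$ by their rank and the others by their trace. The eigenvalue count is at most

$$
C\sum\min(1,n\bar f/\lambda)\le C(n/\lambda)^{1/(2P)}\sum_k(1+|k|^2)^{-m/(2P)},
$$

and the last sum converges. ∎

**Lemma 4 (Integrals from samples).** For regular designs and large $n$, there is a linear map $\mathcal Q:L^2(W)\to\mathbb C^n$, taking real functions to real vectors, such that

$$
|\mathcal Q\varphi|^2\le Cn^{-1}\|\varphi\|_W^2,\qquad \int|E\mathcal Q\varphi-\hat\varphi|^2\bar f\le Cn^{-1-\gamma}\|\varphi\|_W^2 .
$$

*Proof:* Let $\mathbf h$ be the vector of side lengths in Definition 2. On the unit cube, the oscillation of $F$ is at most $C\sum_\mu\|\partial^\mu F\|_{L^2}$, where $\mu\in\{0,1\}^{d+1}\setminus\{0\}$. This follows by applying the fundamental theorem of calculus in each variable. Rescaling, averaging over the points in each box, and summing gives

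$$
\|F\|_W^2\le\frac Cn\sum_j|F(x_j)|^2+C\sum_\mu\mathbf h^{2\mu}\|\partial^\mu F\|_W^2. \tag{20}
$$

Extend $F|_W$ by a tensor product of Sobolev extension operators, and apply Hölder's inequality to its Fourier transform. We obtain $\|\partial^\mu F\|_W\le C\|F\|_W^{1-\vartheta}\|F\|_{\mathcal S}^\vartheta$. Here $\vartheta=1/P$ if $\mu$ involves time, and $\vartheta=d/m$ otherwise. In both cases $\mathbf h^\mu n^{(1+\gamma)\vartheta/2}\to0$. Consequently

$$
\mathbf h^\mu\|\partial^\mu F\|_W\le o(1)\big(\|F\|_W+n^{-(1+\gamma)/2}\|F\|_{\mathcal S}\big).
$$

Absorbing the first term into the left side of (20) yields

$$
\|F\|_W^2\le\frac Cn\sum_j|F(x_j)|^2+Cn^{-1-\gamma}\|F\|_{\mathcal S}^2 .
$$

Thus the map $\big(n^{-1/2}(F(x_j))_j,\ n^{-(1+\gamma)/2}F\big)\mapsto F|_W$ has bounded norm. Extend it to $\mathbb R^n\oplus\mathcal S$, working over the reals. We get $F|_W=\mathcal Q_1(F(x_j))_j+\mathcal Q_2F$, with $\|\mathcal Q_1\|^2\le C/n$ and $\|\mathcal Q_2\|^2\le Cn^{-1-\gamma}$. Take $\mathcal Q=\mathcal Q_1^*$, use duality, and complexify. ∎

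## APPENDIX C: PROOF OF THE SINGLE-OSCILLATOR LAW

Define

$$
H=L^2\big(f\,dk\,d\omega/(2\pi)^{d+1}\big),\qquad H_\omega=L^2\big(f(\cdot,\omega)\,dk/(2\pi)^d\big),
$$

and write $\|\cdot\|_\omega$ for the second norm. The map $U=E\Sigma^{-1/2}$ is a contraction into $H$, and $R[gf]=U^*gU$.

Put $\ell=\log n$. It suffices to argue along a subsequence as in Lemma 2. The vector $a$ may depend on $n$, provided that it converges to an admissible value. The objects of Appendix A do not involve $a$, and the constants below are locally uniform in it.

Until the lower bound, let $h$ be any real continuous function with $h(u)^2\le C/(1+u^2)$. Write $g_\omega=h(\omega/B)$ and $\Psi(w)=\int h\big(w/(b|\xi|^\beta)\big)^2d\nu$. By (19),

$$
TN\kappa^\beta\int\Psi\,dw=(1+o(1))\,T_n\int h^2du. \tag{21}
$$

By (9), we can choose $\ell_\pm\sim\ell$ with

$$
e^{\ell_-}\le ne^{-\sqrt\ell},\qquad n\sup_{s\in D}\|(1-\Pi_{\ell_+})e_s\|_S^2\le e^{-\sqrt\ell}. \tag{22}
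$$

The spaces $V_{\ell_\pm}$ and $V_\ell$ are nested and differ in dimension by $o(N)$. They therefore have the same limiting measure $\nu$. Let $\Pi_\pm^\omega$ be the orthogonal projection of $H_\omega$ onto $V_{\ell_\pm}$.

### A. One temporal frequency

**Lemma 5 (Change of spatial weight).** For all $\omega$ and all $u\in V_{\ell_\pm}$,

$$
\|u\|_\omega^2\ge c\,\kappa^{-\beta}(1+\omega^2)^{-P}\|u\|_S^2,\qquad \|g_\omega\Pi_\pm^\omega\|_2^2\le CN\min(1,\kappa^{2\beta}/\omega^2). \tag{23}
$$

If $\omega/\kappa^\beta\to w\ne0$, then $N^{-1}\|g_\omega\Pi^\omega_\pm\|_2^2$ and $N^{-1}\|\Pi_\pm^\omega g_\omega\Pi_\pm^\omega\|_2^2$ both tend to $\Psi(w)$.

*Proof:* By (2), $cS/B\le(1+\omega^2)^Pf\le CSB^{2P-1}$. Together with (18), this gives the first inequality and then $\|Bu\|_\omega\le C\kappa^\beta\|u\|_\omega$. The second inequality follows because $g_\omega^2\le C\min(1,B^2/\omega^2)$.

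Multiplication by $\sqrt{f/S}$ maps $H_\omega$ unitarily onto $H_S$. It carries $\Pi_\pm^\omega$ to the projection $\Pi'$ onto $\sigma V_{\ell_\pm}$, where $\sigma=\sqrt{\kappa^\beta f/S}$. As a function of $\xi$, $\sigma$ is uniformly bounded by (2). On compact sets avoiding zero, it converges uniformly to a positive continuous function.

Write $\Pi=\Pi_{\ell_\pm}$. Since $(1-\Pi')\sigma\Pi=0$, every real $\chi\in C_c(\mathbb R^d\setminus\{0\})$ satisfies

$$
(1-\Pi')\chi\Pi=(1-\Pi')\,\sigma\,(1-\Pi)(\chi/\sigma)\Pi .
$$

By (17), the right side has squared Hilbert–Schmidt norm $o(N)$. Therefore

$$
\limsup N^{-1}\|(1-\Pi')\Pi\|_2^2\le\int(1-\chi)^2d\nu .
$$

The integral can be made arbitrarily small because $\nu\{0\}=0$. The two projections have equal rank, so $\|\Pi'-\Pi\|_2^2=o(N)$.

Finally, $g_\omega$ converges uniformly to the bounded continuous function $h(w/(b|\xi|^\beta))$, which is defined to be zero at $\xi=0$. Both limits now follow from Lemma 2. ∎

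### B. Upper bound

**Lemma 6 (Finite duration).** Let $u\in H$ be a finite sum $\sum_ju_j(k)e^{i\omega t_j}$ with $t_j\in[0,T]$. Then

$$
\|u(\cdot,\omega)\|_\omega^2\le\Big(T+\frac C{1+|\omega|}\Big)\|u\|_H^2 .
$$

*Proof:* Fix $k$, and put

$$
F(\omega)=\frac{u(k,\omega)}{L_a(-i\omega/B)},\qquad \Phi(\omega)=e^{iT\omega}\,\frac{L_a(i\omega/B)}{L_a(-i\omega/B)}.
$$

The function $\Phi$ is inner in the upper half-plane. Moreover, $F$ lies in the Hardy space $H^2$ of that half-plane, and $F/\Phi$ lies in the Hardy space of the lower one. Hence $F\in H^2\ominus\Phi H^2$. On the real axis, the reproducing kernel of this space has diagonal $|\Phi'|/(2\pi)$ [18]. Thus $|F(\omega)|^2\le|\Phi'(\omega)|\frac1{2\pi}\int|F|^2$.

If $X_j$ are the roots of $L_a$, then

$$
|\Phi'(\omega)|=T+\sum_j\frac{2B\,|\mathrm{Re}\,X_j|}{|i\omega-BX_j|^2}\le T+\frac C{1+|\omega|},
$$

because $B\ge1$. Multiply by $qS/B$ and integrate over $k$. ∎

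Let $\Pi^\oplus$ be the projection in $H$ that acts as $\Pi^\omega_+$ at each frequency. Let $U'$ be any contraction from a finite-dimensional space into $H$ whose range consists of functions as in Lemma 6. Then

$$
\|g\,\Pi^\oplus U'\|_2^2\le\frac1{2\pi}\int\Big(T+\frac C{1+|\omega|}\Big)\|g_\omega\Pi_+^\omega\|_2^2\,d\omega=\frac{T_n}{2\pi}\int h^2du+o(T_n). \tag{24}
$$

The last step uses the substitution $\omega=\kappa^\beta w$, Lemma 5, dominated convergence and (21).

The function $(\Pi_{\ell_+}e_{s_j})e^{i\omega t_j}$ lies in the range of $\Pi^\oplus$. Since $\Sigma\ge v\,\mathrm{Id}$ and $\int f\,d\omega\le CS$, (22) gives $\|(1-\Pi^\oplus)U\|_2^2\le Ce^{-\sqrt\ell}$. Hence

$$
\|gU\|_2^2\le\frac{T_n}{2\pi}\int h^2du+o(T_n).
$$

This proves the Hilbert–Schmidt bound in Proposition 1, because $\|U^*gU\|_2\le\|gU\|_2$. For $h\in\mathcal R$, applying it to $|h|^{1/2}$ gives $\|U^*gU\|_1\le\||g|^{1/2}U\|_2^2\le CT_n$.

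### C. Lower bound

Let $h\in\mathcal R$, and let the designs be regular. Fix $T'<T$ and $M>1$. Choose a real $\chi\in C_c^\infty(0,T)$ with $\sum_{l\in\mathbb Z}\chi(t+lT')^2=1/T'$. The functions $\psi_j=\chi e^{-i\omega_jt}$, with $\omega_j=2\pi j/T'$, are orthonormal. Keep the indices with $1/M\le|\omega_j|/\kappa^\beta\le M$, and define

$$
\mathcal Y=\bigoplus_j\big(V_{\ell_-},\|\cdot\|_{\omega_j}\big),\qquad \iota:\mathcal Y\to H,\qquad \iota u=\sum_ju_j(k)\,\hat\chi(\omega-\omega_j).
$$

Then $\dim\mathcal Y=O(T_n)$.

Uniformly in $k$, we have $|\partial_\omega\log f|+|\partial_\omega g|\le C/(1+|\omega|)$. For retained indices, this implies

$$
\bigg|\frac{f(k,\omega)\,g(k,\omega)}{\sqrt{f(k,\omega_j)f(k,\omega_l)}}-g(k,\omega_j)\bigg|\le C\kappa^{-\beta}(1+|\omega-\omega_j|)^C(1+|\omega-\omega_l|)^C .
$$

Integrate the ratio against $\hat\chi(\omega-\omega_j)\overline{\hat\chi(\omega-\omega_l)}/(2\pi)$. Since $\hat\chi$ decays rapidly, the result is

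$$
\delta_{jl}\,g(k,\omega_j)+O\big(\kappa^{-\beta}(1+|j-l|)^{-2}\big).
$$

By Schur's test, the error matrix has norm $O(\kappa^{-\beta})$, uniformly in $k$. The same argument applies with $1$ in place of $g$. Integration over $k$ gives, in operator norm,

$$
\iota^*\iota=\mathrm{Id}+o(1),\qquad \iota^*g\,\iota=\bigoplus_j\Pi_-^{\omega_j}g_{\omega_j}\Pi_-^{\omega_j}+o(1). \tag{25}
$$

By (8), (22) and (23), $\iota u=\hat\varphi$ for a function $\varphi$ that depends linearly on $u$ and satisfies

$$
\|\varphi\|_W^2\le\Lambda e^{\ell_-}\|u\|_{\mathcal Y}^2=o(n)\|u\|_{\mathcal Y}^2 .
$$

Define $Zu=\Sigma^{1/2}\mathcal Q\varphi$. Then $|Zu|^2=\|E\mathcal Q\varphi\|_H^2+v|\mathcal Q\varphi|^2$. Lemma 4 shows that $\|UZ-\iota\|\to0$ and $\|Z\|\le1+o(1)$. By (25),

$$
(1+o(1))\,\|U^*gU\|_2\ge\|Z^*U^*gUZ\|_2\ge\Big(\sum_j\|\Pi_-^{\omega_j}g_{\omega_j}\Pi_-^{\omega_j}\|_2^2\Big)^{1/2}-o(\sqrt{T_n}).
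$$

By Lemma 5 and bounded convergence, the sum divided by $N\kappa^\beta$ tends to $\frac{T'}{2\pi}\int_{1/M\le|w|\le M}\Psi\,dw$. Let $T'\uparrow T$ and $M\to\infty$, and use (21). This completes the proof of Proposition 1. ∎

## APPENDIX D: PROOF OF THEOREM 1

As in Appendix C, the true oscillator coefficients may form a convergent sequence. We use the fact that $|F|\le F'$ implies $-R[F']\le R[F]\le R[F']$. Each of our three norms of $R[F]$ is then at most the same norm of $R[F']$.

### A. Derivatives of the covariance

For a small $\gamma_1>0$, let $\Theta_n$ be the set of parameters with $a$ in the projection of $\Theta$ and $|\eta-\eta^\circ|+|v-v^\circ|\le n^{-\gamma_1}$.

For a derivative $\partial^\mu$ in $(a,\eta)$ that involves $\epsilon$ exactly $j$ times, differentiation of (1) gives

$$
|\partial^\mu f_\theta|\le C(1+|k|^\alpha)^jf_\theta .
$$

There is an extra factor $(1+\omega^2/B^2)^{-1}$ if $\mu$ involves $a$. Indeed, $h_j\in\mathcal R$, and $\partial_b$ acts on functions of $u=\omega/B$ as a bounded multiple of $u\partial_u$.

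For $\theta\in\Theta_n$, we have $f_\theta\asymp f$ on $|k|^\alpha\le\log^2n$. The remaining wavenumbers contribute $O(ne^{-c\log^2n})$ to all matrix norms. Thus $\Sigma_\theta\asymp\Sigma$ as quadratic forms. Lemma 3 gives $\mathrm{tr}\,R[f]\le Cn^{1/(2P)}$, and Proposition 1 gives $\mathrm{tr}\,R[f/(1+\omega^2/B^2)]\le CT_n$.

The matrices $R_\mu=\Sigma^{-1/2}(\partial^\mu\Sigma_\theta)\Sigma^{-1/2}$, for $|\mu|\in\{1,2\}$ and $\theta\in\Theta_n$, therefore satisfy

$$
\|R_\mu\|\le\Lambda,\qquad \|R_\mu\|_1\le\Lambda\min_{j\in\mu}r_j. \tag{26}
$$

Here $\Lambda$ can be replaced by a constant when $\mu$ involves only $a$. Derivatives in $v$ are included, since $\partial_v\Sigma_\theta=\mathrm{Id}$.

### B. Separation of parameters

Let $p_\theta$ be the density of the data and $\mathcal D(\theta)=-\log\int\sqrt{p_\theta\,p_{\theta^\circ}}$. This quantity cannot increase when the data are replaced by a statistic. For two centered Gaussian laws with relative covariance eigenvalues $\mu_j$, it equals $\frac14\sum\log\big((1+\mu_j)^2/(4\mu_j)\big)$. This is at least $c\sum(\mu_j-1)^2$ when the $\mu_j$ are bounded.

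*1) Noise variance.* By Lemma 3, $K[\bar f]\le n^{-1/2}$ on a subspace of dimension at least $n/2$. Projecting the data onto it gives, on $\Theta$,

$$
\mathcal D(\theta)\ge cn\big(|v-v^\circ|-Cn^{-1/2}\big)_+^2. \tag{27}
$$

*2) Forcing spectrum.* Put $G_\eta=qSB^{2P-1}$. Let $G$ be either a difference $G_\eta-G_{\eta^\circ}$ with $\eta\ne\eta^\circ$, or a derivative of $G_\eta$ in a nonzero direction. Then $G$ has a strict constant sign for large $|k|$. To see this, consider the corresponding change in $\log G_\eta$. The $q$-term is constant. When present, the $\epsilon$-term is unbounded, and the $b$-term is bounded and strictly monotone.

It follows that $\int|k|^{2j}G\,dk\ne0$ for large $j$. So $\hat G$ does not vanish identically near zero, and $\int|\hat\phi|^2G\,dk\ne0$ for some real $\phi\in L^2(D)$.

The normalized differences $(G_\eta-G_{\eta^\circ})/|\eta-\eta^\circ|$, together with the unit directional derivatives at $\eta^\circ$, form a compact subset of $L^1$. Hence there is a finite set of nonzero functions $\phi$ such that, for every $\theta\in\Theta$, one of them satisfies

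$$
|\Phi_\phi(\eta)-\Phi_\phi(\eta^\circ)|\ge c|\eta-\eta^\circ|,\qquad \Phi_\phi(\eta)=(2\pi)^{-d}\int|\hat\phi|^2G_\eta\,dk>0 .
$$

Let $J=\lfloor n^{1/(2P)}\rfloor$. Choose a real $\chi\in C_c^\infty(0,T)$ with zero integral and unit $L^2$ norm. For $0\le j<J$, put

$$
\chi_j(t)=\sqrt J\,\chi(Jt-jT),\qquad \varphi_j=\phi\otimes\chi_j^{(P)} .
$$

The $\chi_j$ are orthonormal, and their antiderivatives have disjoint supports. Therefore $\int|\sum c_j\hat\chi_j|^2\omega^{-2}d\omega\le CJ^{-2}|\mathbf c|^2$. The function $\omega^{2P}f_\theta-G_\eta$ and its parameter gradient are bounded by $C(1+|k|^\alpha)G_\eta B^2/\omega^2$. Consequently, the vector $(\int\varphi_jz)_j$ has covariance $\Phi_\phi(\eta)\,\mathrm{Id}+O(J^{-2})$, and the error has gradient $O(J^{-2})$.

The $\varphi_j$ are orthogonal, with $\|\varphi_j\|_W^2\le Cn$, and $\int|\sum c_j\hat\varphi_j|^2\bar f\le C|\mathbf c|^2$. By Lemma 4, the statistic $(\mathcal Q\varphi_j\cdot y)_j$ thus has covariance

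$$
\Phi_\phi(\eta)\,\mathrm{Id}+v\,\Xi+\Xi'_\theta .
$$

Here $0\le\Xi\le C\,\mathrm{Id}$ does not depend on $\theta$. The norm and the Lipschitz constant of $\Xi'_\theta$ are $O(n^{-\gamma_2})$ for some $\gamma_2>0$. For large $n$, we obtain on $\Theta$

$$
\mathcal D(\theta)\ge cn^{1/(2P)}\big(|\eta-\eta^\circ|-C|v-v^\circ|-Cn^{-\gamma_2}|a-a^\circ|\big)_+^2. \tag{28}
$$

Fix $\gamma_1<\min(\gamma_2,1/(4P))$.

*3) Oscillator coefficients.* For $\theta\in\Theta_n$, write $\Sigma^{-1/2}\Sigma_\theta\Sigma^{-1/2}-\mathrm{Id}=X_a+X'$, where

$$
X_a=R\big[h^{(a)}(\omega/B)f\big],\qquad h^{(a)}(u)=\frac{|L_{a^\circ}(iu)|^2}{|L_a(iu)|^2}-1\in\mathcal R .
$$

We have $\|X_a\|_1\le CT_n$, and (26) gives $\|X'\|\le\Lambda n^{-\gamma_1}$. Hence $\|X_a+X'\|_2^2\ge\|X_a\|_2^2-o(1)$.

By Proposition 1, $\|X_a\|_2^2/T_n\to\frac1{2\pi}\int(h^{(a)})^2du$. The convergence is uniform in $a$, because $|h^{(a)}-h^{(a')}|\le C|a-a'|/(1+u^2)$. The limit is continuous. It is positive for $a\ne a^\circ$, since a stable monic polynomial is determined by its modulus on the imaginary axis. Thus, for each $\delta>0$ and large $n$,

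$$
\mathcal D(\theta)\ge c_\delta T_n\qquad(\theta\in\Theta_n,\ |a-a^\circ|\ge\delta). \tag{29}
$$

### C. The information matrix

The $a$-block follows from Proposition 1 by polarization. The $v$-entry follows from $v\Sigma^{-1}=\mathrm{Id}-R[f]$ and $\mathrm{tr}\,R[f]=o(n)$. By (26), the entries between different blocks are at most $\Lambda\min(r_j,r_l)=o(\sqrt{r_jr_l})$.

For fixed $n$, we have $\mathcal D(\theta)=\frac18(\theta-\theta^\circ)^\top I_n(\theta-\theta^\circ)+o(|\theta-\theta^\circ|^2)$. Varying only $\eta$ in (28) gives the lower bound on the $\eta$-block.

For the upper bound, put $F=(1+|k|^\alpha)f$. For $\lambda\ge1$, we have $F\le\lambda f+Ce^{-c\lambda}\bar f$. By Lemma 3, $R[F]$ therefore has at most $C(ne^{-c\lambda})^{1/(2P)}$ eigenvalues above $\lambda+1$. Since $F\le C\bar f$, it also has at most $C(n/\lambda)^{1/(2P)}$ eigenvalues above any $\lambda>0$. Integrating these counts gives $\|R[F]\|_2^2\le Cn^{1/(2P)}$. This proves (i).

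### D. Localization

Let $\mathcal L$ be the log-likelihood. Except with probability $O(e^{-cn})$, we have $|y|^2\le n^2$. The first three derivatives of $\mathcal L$ are then bounded by $n^C$ near $\Theta$.

Take a net of $\Theta$ whose mesh is a sufficiently small power of $n$. It has polynomially many points, and the point nearest to $\hat\theta$ has log-likelihood at least $\mathcal L(\theta^\circ)-1$. Markov's inequality gives

$$
\mathbb P\big(\mathcal L(\theta)\ge\mathcal L(\theta^\circ)-1\big)\le e^{1/2-\mathcal D(\theta)} .
$$

By a union bound, that nearest point satisfies $\mathcal D\le C\log n$ with probability $1-O(n^{-3})$.

Theorem 3 shows that $T_n/\log n\to\infty$. Apply (27), (28) and (29) in this order. There is a deterministic $\delta_n\to0$ such that, with the same probability, $\hat\theta$ lies in

$$
\mathcal U_n=\{\theta\in\Theta_n:\ |a-a^\circ|\le\delta_n\}.
$$

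For large $n$, this set is convex and interior to $\Theta$.

### E. Quadratic expansion

We have

$$
-\partial_{jl}\mathcal L(\theta)=(I_n(\theta))_{jl}+\tfrac12\mathrm{tr}\big[(\Sigma-\Sigma_\theta)\,\partial_{jl}\Sigma_\theta^{-1}\big]+\tfrac12\mathrm{tr}\big[(yy^\top-\Sigma)\,\partial_{jl}\Sigma_\theta^{-1}\big].
$$

Integrate along the segment from $\theta^\circ$ to $\theta\in\mathcal U_n$. In each resulting trace, use (26) with the trace norm on one factor and the operator norm on the others. The sum of the first two terms then differs from $(I_n)_{jl}$ by at most

$$
\sum_i|\theta_i-\theta_i^\circ|\,\Lambda\min(r_i,r_j,r_l).
$$

Every summand is $o(\sqrt{r_jr_l})$:

- If $i$ belongs to $(\eta,v)$, then $|\theta_i-\theta_i^\circ|\le n^{-\gamma_1}$.
- If $i$ belongs to $a$ but $j$ or $l$ does not, then the minimum is $T_n$, while $\sqrt{r_jr_l}$ grows polynomially.
- If all three belong to $a$, then the summand is at most $C\delta_nT_n$.

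The last term of the Hessian is a centered quadratic form in a standard Gaussian vector. Its matrix has operator norm at most $\Lambda$ and squared Hilbert–Schmidt norm at most $\Lambda\min(r_j,r_l)$. The Hanson–Wright inequality [19] bounds the probability that such a form with matrix $Y$ exceeds $t$ in modulus by $2\exp\big(-c\min(t^2/\|Y\|_2^2,\ t/\|Y\|)\big)$.

Apply this inequality on a polynomial net of $\mathcal U_n$, and extend it by the polynomial derivative bounds. With probability $1-O(n^{-3})$, the last term is uniformly at most

$$
\Lambda\big(\sqrt{\min(r_j,r_l)\log n}+\log n\big).
$$

This is also $o(\sqrt{r_jr_l})$. In the $a$-block, this uses the facts that $\Lambda$ is a constant and that $\log n=o(T_n)$.

The likelihood equation now gives, with probability $1-O(n^{-3})$,

$$
\mathsf R^{1/2}(\hat\theta-\theta^\circ)=(\bar I_n+o(1))^{-1}\,\mathsf R^{-1/2}\nabla\mathcal L(\theta^\circ),
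$$

where the $o(1)$ has a deterministic bound. The vector $\bar I_n^{-1/2}\mathsf R^{-1/2}\nabla\mathcal L(\theta^\circ)$ has identity covariance. By (26), each of its linear combinations is a centered Gaussian quadratic form whose operator norm tends to zero. Lyapunov's theorem gives asymptotic normality. Since $\Theta$ is bounded, the exceptional event contributes $O(n^{-2})$ to the normalized second moments. This proves (ii). ∎

## APPENDIX E: PROOF OF THEOREM 2

The upper bound follows from Theorem 1, applied to sequences $a_n\to a^\circ$. For the lower bound, we show that every scheme can be simulated, up to a negligible error, from one fixed Gaussian vector.

Let $z_+(\cdot,t)$ be the projection of $z(\cdot,t)$ onto $\phi_1,\dots,\phi_{N(\ell_+)}$ in $L^2(D)$. The value $z_+(s,t)$ is represented in $H$ by $(\Pi_{\ell_+}e_s)e^{i\omega t}$. By (22), $z-z_+$ has variance at most $Cn^{-1}e^{-\sqrt\ell}$ throughout $W$.

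Both fields have mean square increments at most $\Lambda|x-x'|$. In space, this holds because $\Pi_{\ell_+}$ is a contraction. In time, it follows from $\int(1-\cos\omega\tau)f\,d\omega\le CSB|\tau|$ and (18).

Obtain $\tilde z$ from $z_+$ by rounding time to a grid $\{t_l'\}\subset[0,T]$ of mesh $Tn^{-2}$. Dudley's entropy bound gives

$$
\mathbb E\sup_W|z-\tilde z|\le\Lambda\,n^{-1/2}e^{-\sqrt\ell/2}.
$$

Run a sequential scheme once on $z$ and once on $\tilde z$. Conditionally on the field, the chain rule bounds the relative entropy between the two transcripts by $n\sup_W|z-\tilde z|^2/(2v)$. By Pinsker's inequality, their unconditional total variation distance is at most $\Lambda e^{-\sqrt\ell/2}=o(1/T_n)$, locally uniformly in $a$.

We may project $\mathbf c^\top\tilde a$ onto the bounded interval of its possible true values. The two risks then differ by $o(1/T_n)$. The run on $\tilde z$ is a randomization, not depending on $a$, of the Gaussian vector

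$$
\Big(\int_D\phi_j(s)\,z(s,t'_l)\,ds\Big)_{j\le N(\ell_+),\ l}.
$$

It therefore suffices to bound the risk of estimators based on this vector.

Assume $\mathbf c\ne0$. Put $\mathbf u=\mathcal J(a^\circ)^{-1}\mathbf c$ and $a=a^\circ+t\mathbf u$. The Fisher information of the vector about $t$ is $\mathcal I_n(t)=\frac12\|U'^*gU'\|_2^2$. Here $g=\sum_ju_jh_j(\omega/B)$, and $U'$ is an isometry onto the span of the linearly independent functions $\hat\phi_je^{i\omega t_l'}$. Since $\Pi^\oplus U'=U'$, inequality (24) gives

$$
\limsup_{n\to\infty}\mathcal I_n(t)/T_n\le\mathbf u^\top\mathcal J(a^\circ+t\mathbf u)\,\mathbf u .
$$

By (23), the ratio is bounded uniformly for small $t$.

Let $\pi$ be a smooth density of finite Fisher information, supported in $\{|t\mathbf u|<\delta\}$. The van Trees inequality [20] bounds the Bayes risk for $\mathbf c^\top a$ below by

$$
\frac{(\mathbf c^\top\mathbf u)^2}{\int\mathcal I_n\,\pi\,dt+\int(\pi')^2/\pi\,dt}.
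$$

Multiply by $T_n$, let $n\to\infty$, and then let $\delta\downarrow0$. Since $\mathbf c^\top\mathbf u=\mathbf u^\top\mathcal J(a^\circ)\mathbf u=\mathbf c^\top\mathcal J(a^\circ)^{-1}\mathbf c$, we obtain (5). ∎
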